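# Penalized Function-on-Function Regression with an Unknown Error Covariance: A Sharp Oracle Bound and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In function-on-function regression the error is a random curve, yet the known prediction rates in reproducing kernel Hilbert spaces take no account of its covariance $\Sigma$. We construct a weighted penalized estimator that exploits $\Sigma$ without knowing it. We assume a continuous kernel, a fourth moment condition on the predictor, and errors that are independent of the predictor and have a bounded second moment. The operator combining the kernel with the predictor covariance has eigenvalues $O(k^{-2r})$, $r>1/2$. Over a ball of given radius, the prediction risk is at most $1+o(1)$ times the linear minimax risk for the known covariance $\Sigma+\delta_nI$, uniformly in the error law, whenever $n^{\min(1,2r-1)}\delta_n\to\infty$. The same benchmark is a lower bound for predictors that are told $\Sigma$ to within a bounded tolerance $\delta_n$. This holds up to an absolute constant, and with asymptotic constant one when the benchmark is of larger order than $1/n$. For tensor product kernels with an asymptotically polynomial marginal spectrum and $r\ge1$, the condition $n\delta_n\to\infty$ is also necessary, and the estimator attains the exact Gaussian minimax constant for every $\Sigma$.

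## 1 Introduction

Prediction in functional linear regression is well understood when the response is a scalar. Yuan and Cai (2010) and Cai and Yuan (2012) obtained minimax rates in a reproducing kernel Hilbert space. Meister (2011) obtained exact constants of the kind discovered by Pinsker (1980). In this theory the error enters through a single number, its variance.

With a functional response the error has a whole covariance operator, which can change both the rate and the right method. We give two examples, verified in Section 4. In both, $\{u_k\}$ is the cosine basis of $L_2[0,1]$ and the predictor is Gaussian with covariance $\sum_k k^{-2}u_ku_k^*$.

**Example 1.1 (The error determines the rate).** Let the kernel have eigenvalues $j^{-2}$ and eigenfunctions $u_{\lceil\log_2(j+1)\rceil}(t)u_j(s)$. Let the error be Gaussian with covariance $\sum_k2^{-bk}u_ku_k^*$, where $0<b<1$. The minimax rate is $n^{-4/(5-b)}$.

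**Example 1.2 (Unweighted least squares is too slow).** Let the kernel be the tensor square of $\sum_kk^{-4}u_ku_k^*$. Let the error be $\xi\sum_kk^{-1}u_k$, where $\xi$ has mean zero and variance one. Least squares with the squared kernel norm as penalty has maximal risk at least of order $n^{-6/7}$, for any deterministic smoothing parameter. Our estimator attains $O(n^{-3/2})$.

The model is
$$Y_i(t)=\int_{I_x}\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad t\in I_y,\quad i=1,\dots,n,$$
where $I_x$ and $I_y$ are compact intervals. The pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$. The curves $X$ and $\epsilon$ are independent and centered, with $\mathbb E\|X\|^2+\mathbb E\|\epsilon\|^2<\infty$ and covariance operators $C$ and $\Sigma$. The coefficient $\beta$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a continuous kernel $K$ on $I_y\times I_x$.

Our starting point is the work of Sun, Du, Wang and Ma (2018). Under a fourth moment condition on $X$, they proved that penalized least squares attains the rate $n^{-2r/(2r+1)}$ when the eigenvalues of $K^{1/2}(I\otimes C)K^{1/2}$ are of order $k^{-2r}$. They also stated a matching lower bound. We read their suprema, as usual, over a ball of $\mathcal H$. Both examples have $r=2$, so that lower bound does not hold for all square integrable errors.

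Crambes and Mas (2013) derived optimal rates for the principal component approach. Lian (2015) regularized in $s$ alone. His upper bound can already be faster than $n^{-2r/(2r+1)}$ for tensor product kernels, and gives $n^{-6/7}$ in Example 1.2. Later work treats inference (Dette and Tang 2024), streaming data (Jiang, Liu and Sang 2026) and discretely observed curves (Yan and Yao 2026). These prediction rates do not exploit the shape of $\Sigma$.

Correlated errors are better understood in finite dimensions. For a known covariance, linear minimax estimation on ellipsoids is classical (Pilz 1986). Juditsky and Nemirovski (2018) proved near-optimality of linear estimators, and Pathak, Wainwright and Xiao (2024) characterized the random design minimax risk up to a universal constant. For an unknown covariance, Jain and Tewari (2015) matched the known-covariance likelihood estimator up to constants by alternating minimization on fresh samples. Their setting has a finite response dimension and Gaussian errors. In ours, the sample covariance is always singular, and rare large errors can occupy directions that the sample has missed.

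Our contributions are as follows.

1. For $r>1/2$ we bound the risk by a benchmark that depends on $\Sigma+\delta_nI$, with leading constant one. Only second moments of the error are needed, and no alignment of $K$, $C$ and $\Sigma$.
2. We prove a corresponding lower bound for all predictors that know $\Sigma$ to within $\delta_n$.
3. For tensor product kernels with an asymptotically polynomial marginal spectrum and $r\ge1$, we find and attain the exact Gaussian minimax constant for each $\Sigma$.
4. In the same setting, the bound in item 1 is attainable if and only if $n\delta_n\to\infty$.

Section 2 presents the estimator and Section 3 the risk bounds. Section 4 returns to the examples, and Section 5 concludes. The proofs of the theorems are in the Supplementary Material.

## 2 Weighted Penalized Functional Regression Method

Write $\mathcal Y=L_2(I_y)$, and let $\mathcal H_R$ be the ball of radius $R$ in $\mathcal H$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Define $\Phi:\mathcal H\to\mathcal Y$ by $\Phi\beta=\int\beta(\cdot,s)X(s)ds$, and define $\Phi_i$ likewise from $X_i$. Then $\|\Phi\|_2^2\le\|X\|^2\operatorname{tr}K$. Put
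$$\Pi=\mathbb E\,\Phi^*\Phi,\qquad \Theta=(I\otimes C^{1/2})K(I\otimes C^{1/2}).$$
These operators and $K^{1/2}(I\otimes C)K^{1/2}$ have the same nonzero eigenvalues $\rho_1\ge\rho_2\ge\cdots$. The eigenvalues are summable, so $\rho_k\asymp k^{-2r}$ forces $r>1/2$.

### 2.1 A Representer Theorem

For bounded operators $\Gamma,J\ge0$ on $\mathcal H$, let
$$\mathcal B(\Gamma,J)=\sup_{P\ge0,\ \operatorname{tr}P\le1}\operatorname{tr}\big\{\Gamma P^{1/2}(I+P^{1/2}JP^{1/2})^{-1}P^{1/2}\big\}.$$
By continuity in nuclear norm, $P$ may be restricted to finite rank. The following is the Hilbert space form of a classical duality (Pilz 1986).

**Theorem 2.1.** *Let $L$ and $F$ be compact operators from $\mathcal H$ into Hilbert spaces. Let $\Omega\ge\delta I$, with $\delta>0$, be a bounded operator on the target space of $F$. Then*
$$\|L-WF\|^2+\operatorname{tr}(W\Omega W^*)\tag{1}$$
*has a unique Hilbert–Schmidt minimizer. It equals $LPF^*(FPF^*+\Omega)^{-1}$ for some $P\ge0$ with $\operatorname{tr}P\le1$. The minimum is $\mathcal B(L^*L,F^*\Omega^{-1}F)$.*

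Thus the minimizer maps $y$ to $Lh$, where $h$ minimizes $\|\Omega^{-1/2}(y-Fh)\|^2+\|P^{-1/2}h\|^2$. Solving (1) therefore selects the penalty of a weighted least squares fit.

### 2.2 Estimation Algorithm

By rescaling the responses we may take $R=1$. The inputs are $c_0\ge1$, $q\in(0,1]$ and $\eta\in(0,1/10)$. Set
$$\delta=\eta^{-11}n^{-q},\qquad\gamma=\delta/n,\qquad M=\eta^{-3},\qquad m=\lceil\eta n\rceil,\qquad e=(c_0+13)\eta.$$
If $\delta>1$, return zero. Otherwise split the sample into $\mathcal D_0,\dots,\mathcal D_3$, each of size $m$, and $\mathcal D_4$, of even size $n'\ge n-4m-1$.

**Step 1 (Pilot).** Apply this algorithm recursively to $\mathcal D_0$, with the same inputs, to obtain $\tilde\beta\in\mathcal H_1$.

**Step 2 (Loss).** Let $\hat\ell(v)=m^{-1}\sum_{\mathcal D_1}\min(\|\Phi_iv\|^2,1/\eta)$. Fix a sequence of positive finite rank operators that is norm dense among the positive compact operators. Let $\hat\Pi$ be its first member satisfying
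$$|\hat\ell(v)-\langle v,\hat\Pi v\rangle|\le2e\quad\text{whenever}\quad\langle v,(\hat\Pi+\gamma I)v\rangle\le1/2,$$
or zero if there is none. Put $L=\hat\Pi^{1/2}$.

**Step 3 (Error covariance).** Regard each $\Phi_i$ as a vector in the space $\mathcal F$ of Hilbert–Schmidt operators from $\mathcal H$ to $\mathcal Y$. Let $\hat G:\mathcal F\to\mathcal Y$ minimize
$$\frac1m\sum_{\mathcal D_2}1\{\|Y_i\|\le1/\eta\}\,\|Y_i-G\Phi_i\|^2+\eta\delta\|G\|_2^2 .$$
For $i\in\mathcal D_3$, let $z_i=Y_i-\hat G\Phi_i$ if this has norm at most $4M$, and $z_i=0$ otherwise. Put $\hat S=m^{-1}\sum_{\mathcal D_3}z_iz_i^*+\delta I$.

**Step 4 (Screening).** Draw independent $U_i$, uniform on $[M,2M]$. Retain $i\in\mathcal D_4$ if $\|\Phi_i\|_2\le M/4$ and $\|Y_i-\Phi_i\tilde\beta\|\le U_i$. Center the retained data at their means, and stack them as $\mathbf Y=(Y_i-\bar Y)_i$ and $F=(\Phi_i-\bar\Phi)_i$.

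**Step 5 (Fit).** Let $\hat W$ minimize (1) with $\Omega=I\otimes\hat S$. Return the element $\hat\beta_n$ of least norm that minimizes $\|L\beta-\hat W\mathbf Y\|$ over $\mathcal H_1$. This is zero if nothing is retained.

The smoother in Step 3, like that of Lian (2015), does not smooth in $t$. This keeps its error small relative to $\Sigma+\delta I$ in every direction. Screening removes large errors but creates a bias. The random threshold makes that bias a small multiple of the pilot error, which the recursion then contracts.

## 3 Optimal Mean Prediction Risk

The excess risk of an estimator is $\mathfrak R_n(\hat\beta)=\|\Pi^{1/2}(\hat\beta-\beta)\|^2$. For a general predictor it is the mean squared $\mathcal Y$-distance from $\Phi\beta$ at a new $X$. For a bounded operator $S\ge0$ on $\mathcal Y$, define
$$\mathcal M_n(S)=\inf_{\|W\|_2<\infty}\Big\{R^2\|(I-W)\Theta^{1/2}\|^2+\frac1n\operatorname{tr}W(S\otimes I)W^*\Big\}.\tag{2}$$
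This is the linear minimax risk over $\mathcal H_R$ when $(I\otimes C^{1/2})\beta$ is observed with noise of known covariance $(S\otimes I)/n$. It increases with $S$, and
$$\mathcal M_m(S')\le t\,\mathcal M_n(S)\quad\text{if }t\ge1\text{ and }S'/m\le tS/n.\tag{3}$$

Let $\mathcal P(c_0,r)$ be the class of laws of $(X,\epsilon)$ in the model such that, for all $g\in L_2(I_x)$ and all $k$,
$$\mathbb E\langle g,X\rangle^4\le c_0(\mathbb E\langle g,X\rangle^2)^2,\qquad \mathbb E\|\epsilon\|^2\le c_0,\qquad \rho_1\ge1/c_0,\qquad\rho_k\le c_0k^{-2r}.$$
The moment conditions are those of Sun et al. (2018).

**Theorem 3.1.** *Let $r>1/2$, $q=\min(1,2r-1)$ and $R>0$.*

*(i) If $n^q\delta_n\to\infty$, there is an estimator depending only on $K$, $R$, $q$ and $(\delta_n)$ such that, for every $c_0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(c_0,r)}\ \sup_{\beta\in\mathcal H_R}\frac{\mathbb E\,\mathfrak R_n(\hat\beta_n)}{\mathcal M_n(\Sigma+\delta_nI)}\le1.\tag{4}$$

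*(ii) If only $\liminf n^q\delta_n>0$, an estimator that also depends on $c_0$ makes the left side of (4) finite.*

*(iii) One estimator, depending only on $K$, satisfies*
$$\mathbb E\,\mathfrak R_n(\hat\beta_n)\le\{1+o(1)\}\,\mathcal M_n\big(\Sigma+n^{-q'}(\log n)I\big)+n^{-1}\log^5n$$
*for all $R,c_0,r$ and all rational $q'\in(0,q]$, uniformly over $\mathcal P(c_0,r)$ and $\mathcal H_R$.*

A spectral projection in (2) gives $\mathcal M_n(S)\le R^2\rho_{k+1}+k\|S\|/n$. Theorem 3.1 therefore recovers the rate $n^{-2r/(2r+1)}$, in expectation. It improves that rate whenever the error covariance makes the benchmark smaller.

We next compare the benchmark with the best possible risk. Let $\mathfrak R_n^*(\Sigma,\delta)$ be the minimax expected excess risk over $\beta\in\mathcal H_R$ and all centered Gaussian errors in $\mathcal Y$ with covariance between $\Sigma$ and $\Sigma+\delta I$. The predictor may use $\Sigma$, $\delta$ and the law of $X$. The traces of these covariances are finite, but need not be uniformly bounded when $\delta>0$.

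**Theorem 3.2.** *For every law of $X$ in the model, every $\delta\ge0$ and every $\eta\in(0,1)$, with $S=\Sigma+\delta I$,*
$$\mathfrak R_n^*(\Sigma,\delta)\ge\max\big\{c\,\mathcal M_n(S),\ (1-\eta)\mathcal M_n(S)-c_\eta\|S\|/n\big\}.$$
*Here $c>0$ is absolute and $c_\eta$ depends only on $\eta$.*

Suppose $\delta_n$ is bounded and $n\mathcal M_n(\Sigma+\delta_nI)\to\infty$. Then the risk in (4) is asymptotically no larger than the minimax risk of an oracle that knows the design law and knows $\Sigma$ to within $\delta_n$.

Now consider tensor product kernels, under the following condition.

**(T)** $K=K_y\otimes K_x$ with $K_y\neq0$, and the eigenvalues of $C^{1/2}K_xC^{1/2}$ satisfy $\tau_j\sim\tau j^{-2a}$ for some $\tau>0$ and $a>1/2$.

Put $p=2a/(2a+1)$ and
$$\psi_S(x)=\inf\big\{\operatorname{tr}WSW^*:\ \|W\|_2<\infty,\ \|(I-W)K_y^{1/2}\|^2\le x\big\},$$
$$\mathcal V(\Sigma)=\int_0^\infty\psi_\Sigma(x^{2a})\,dx,\qquad \mathcal C(\Sigma)=(2a+1)(R^2\tau)^{1-p}\Big(\frac{\mathcal V(\Sigma)}{2a}\Big)^{p}.$$

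**Theorem 3.3.** *Assume (T), and fix a law in $\mathcal P(c_0,1)$. Then $n^p\,\mathfrak R_n^*(\Sigma,0)\to\mathcal C(\Sigma)$. Whether or not the error is Gaussian, the estimator of Theorem 3.1(iii) satisfies*
$$\limsup_{n\to\infty}n^p\sup_{\beta\in\mathcal H_R}\mathbb E\,\mathfrak R_n(\hat\beta_n)\le\mathcal C(\Sigma).$$
*If $\Sigma$ commutes with $K_y$, then $\mathcal V(\Sigma)=\frac{2a^2}{(a+1)(2a+1)}\operatorname{tr}(\Sigma K_y^{1/(2a)})$.*

The commuting formula reduces to Pinsker's constant for a scalar response. In general $\mathcal C(\Sigma)$ may vanish, as it does in Example 1.2. Our last theorem shows that the term $\delta_nI$ cannot be removed from the uniform bound (4).

**Theorem 3.4.** *Assume (T), and let the law of $X$ be known. For $c>0$ put*
$$\Lambda(c)=\liminf_{n\to\infty}\ \inf\ \sup_{\operatorname{tr}\Sigma\le4}\ \sup_{\beta\in\mathcal H_R}\frac{\mathbb E\,\mathfrak R_n}{\mathcal M_n(\Sigma+cI/n)},$$
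*where the errors are Gaussian and the infimum is over all predictors. Then $\Lambda(c)>1$ and $\Lambda(c)\ge(4c)^{-p}$.*

Suppose a design in $\mathcal P(c_0,r)$ satisfies (T), with $r\ge1$ and $c_0\ge4$. By Theorems 3.1 and 3.4, the bound (4) is attainable **if and only if** $n\delta_n\to\infty$. It is attainable up to a constant factor if and only if $\liminf n\delta_n>0$.

## 4 Examples

### 4.1 A Continuum of Rates

Suppose $K$ commutes with $\Sigma\otimes I$. Then $\Theta$ and $\Sigma\otimes I$ have a joint eigenbasis. Write $(\rho_k,\sigma_k)$ for the joint eigenvalues with $\rho_k>0$. Replacing $W$ by its diagonal increases neither term of (2), so
$$\mathcal M_n(\Sigma+\delta I)=\inf_{\lambda>0}\Big\{R^2\lambda+\frac1n\sum_k(\sigma_k+\delta)\big(1-\sqrt{\lambda/\rho_k}\big)_+^2\Big\}.$$
Using the larger of two values of $\lambda$ shows that this is at most $\mathcal M_n(\Sigma)+\mathcal M_n(\delta I)$. If $r\ge1$ and $\delta_n=(\log n)/n$, then $\mathcal M_n(\delta_nI)=o(1/n)$. If also $\sum_k\sigma_k=\infty$, then $n\mathcal M_n(\Sigma)\to\infty$. For such laws in $\mathcal P(c_0,1)$, Theorems 3.1(i) and 3.2 show that our estimator is asymptotically exactly minimax.

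In Example 1.1, $\rho_k=k^{-4}$ and $\sigma_k\asymp k^{-b}$. Hence $\mathcal M_n(\Sigma)\asymp\inf_d(d^{-4}+d^{1-b}/n)\asymp n^{-4/(5-b)}$.

### 4.2 Cancelling a Rough Error

In Example 1.2, $\tau_j=j^{-6}$ and $\rho_k\asymp k^{-4}$. Let $u=\sum_k k^{-1}u_k$, let $E_l$ project onto the span of $u_1,\dots,u_l$, and put $u_{>l}=u-E_lu$. The operator
$$W_l=E_l-(E_lu)u_{>l}^*/\|u_{>l}\|^2$$
annihilates $u$. Since $\|u_{>l}\|^2\asymp l^{-1}$ and $\|K_y^{1/2}u_{>l}\|^2\asymp l^{-5}$, we have $\|W_l\|_2^2=O(l)$ and $\|(I-W_l)K_y^{1/2}\|^2=O(l^{-3})$.

In (2), use $W_l$ with $l\asymp(\tau_j/\lambda)^{1/3}$ in the $j$th block if $\tau_j>\lambda$, and zero otherwise. This gives $\mathcal M_n(\Sigma+I/n)=O(\lambda+n^{-2}\lambda^{-1/3})$. With $\lambda=n^{-3/2}$, Theorem 3.1(ii) yields the risk $O(n^{-3/2})$.

The unweighted estimator is linear in the responses and treats each coordinate $\langle u_k,Y\rangle$ separately. Its risk is therefore unchanged when $\Sigma$ is replaced by its diagonal $\sum_k k^{-2}u_ku_k^*$. By Theorem 3.3, its maximal risk is at least of order $n^{-6/7}$.

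## 5 Conclusion

Under the usual moment conditions, an unknown error covariance can be exploited with no loss in the leading constant, once a small multiple of the identity is added to the benchmark. For $r\ge1$ any multiple of larger order than $1/n$ suffices, and under (T) no smaller order does. Two questions remain. For $1/2<r<1$ we have not shown that the larger order $n^{1-2r}$ is necessary. Also, the estimator is a theoretical construction, and we make no claim about its computational cost or its behavior in small samples.

## Supplementary Material

### S.1 Proof of Theorem 2.1

The functional (1) is continuous and strongly convex, so it has a unique minimizer. We have
$$\|L-WF\|^2=\max_{P\ge0,\ \operatorname{tr}P\le1}\operatorname{tr}\{(L-WF)P(L-WF)^*\}.$$
The set of such $P$ is convex and weak* compact. The trace is weak* continuous because $L-WF$ is compact. By Sion's (1958) theorem, the two extrema of a separately continuous convex–concave function can be exchanged when one of the convex domains is compact. Hence there is a saddle point. For fixed $P$, completing the square gives the stated unique minimizer and the value in the definition of $\mathcal B$. ∎

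### S.2 Two Lemmas

Write $N_\Gamma(t)=\operatorname{tr}\Gamma(\Gamma+tI)^{-1}$. The first lemma uses truncated quadratic forms, an idea found in Oliveira (2016) and in the robust covariance estimator of Abdalla and Zhivotovskiy (2022).

**Lemma S.1.** *Let $(B_i,w_i)$, $i\le m$, be independent copies of $(B,w)$, where $B$ is a Hilbert–Schmidt operator and $w\in\{0,1\}$. Suppose $\Gamma=\mathbb EB^*B$ has finite trace, $\mathbb E\|Bv\|^4\le\kappa\langle v,\Gamma v\rangle^2$ for all $v$, and $N_\Gamma(t)\le\eta^3m$. Put $e'=(\kappa+13)\eta+\{\kappa\mathbb P(w=0)\}^{1/2}$. With probability at least $1-\exp(-2\eta^4m)$,*
$$\sup_{\langle v,(\Gamma+tI)v\rangle\le1}\Big|\frac1m\sum_iw_i\min(\|B_iv\|^2,1/\eta)-\langle v,\Gamma v\rangle\Big|\le e'.$$
*On this event, $m^{-1}\sum_iw_iB_i^*B_i\ge\Gamma-e'(\Gamma+tI)$.*

*Proof.* The truncation and the weights cause a bias of at most $\kappa\eta+\{\kappa\mathbb P(w=0)\}^{1/2}$. Maurer (2016) proved that, for $l$-Lipschitz functions $h_i$ on $\ell_2$ and independent random signs $\varsigma_i,\varsigma_{ik}$,
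$$\mathbb E\sup_v\sum_i\varsigma_ih_i(B_iv)\le\sqrt2\,l\,\mathbb E\sup_v\sum_{i,k}\varsigma_{ik}(B_iv)_k.$$
Here $l=2\eta^{-1/2}$, and the last expectation is at most $\{mN_\Gamma(t)\}^{1/2}$ by Cauchy–Schwarz. Symmetrization and the absolute value each cost a factor of two. So the centered supremum has mean at most $8\sqrt2\,\eta\le12\eta$. One observation changes it by at most $1/(\eta m)$, and the bounded differences inequality gives the first claim. The second follows by homogeneity. ∎

The second lemma is a stability argument in the manner of Bousquet and Elisseeff (2002) and Shalev-Shwartz and Ben-David (2014, Chapter 13). It avoids the logarithm that a matrix concentration bound for $\hat S$ would cost.

**Lemma S.2.** *Fix $L$ and $F$. Let $z_1,\dots,z_m$ be i.i.d., with $\|z_i\|\le4M$ and $\mathbb Ez_iz_i^*=\Sigma_z$. Define $\hat S$ and $\hat W$ as in Section 2.2, and put $\theta=16M^2/(m\delta)$. For every fixed $W$,*
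$$\mathbb E\big\{\|L-\hat WF\|^2+\operatorname{tr}\hat W(I\otimes\Sigma_z)\hat W^*\big\}\le(1+2\theta)^2\big\{\|L-WF\|^2+\operatorname{tr}W(I\otimes(\Sigma_z+\delta I))W^*\big\}.$$

*Proof.* Write $W=(W_i)_i$ in blocks, and let $f(W,z)=(\sum_i\|W_iz\|^2)^{1/2}$. The objective is
$$\|L-WF\|^2+\delta\|W\|_2^2+\frac1m\sum_jf(W,z_j)^2.$$
Let $W_-$ be the minimizer when the term in $z_1$ is deleted. The reduced objective is $2\delta$-strongly convex, and at $\hat W$ it has a subgradient of norm $2\|z_1\|f(\hat W,z_1)/m$. Hence
$$\|\hat W-W_-\|_2\le4Mf(\hat W,z_1)/(m\delta).$$
The analogous bound holds for the minimizer $\hat W'$ obtained by replacing $z_1$ with an independent copy $z_0$. Since $f(\cdot,z_0)$ is $4M$-Lipschitz,
$$f(\hat W,z_0)\le(1+\theta)f(\hat W',z_0)+\theta f(\hat W,z_1).$$
The two values of $f$ on the right have the same law, so $\mathbb Ef(\hat W,z_0)^2\le(1+2\theta)^2\,\mathbb Ef(\hat W,z_1)^2$. By symmetry, the left side of the lemma is at most $(1+2\theta)^2$ times the expected minimum of the objective. Evaluating the objective at $W$ finishes the proof. ∎

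### S.3 Proof of Theorem 3.1

Take $R=1$. We first analyze the algorithm for a fixed small $\eta$ and large $n$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $c_0$ and $q$. Put $S=\Sigma+\delta I$ and $J=\mathbb E\,\Phi^*S^{-1}\Phi$.

Apply Theorem 2.1 with $L$ and $F$ both equal to $\beta\mapsto(I\otimes C^{1/2})\beta$, and with $\Omega=(S\otimes I)/n$. This gives
$$\mathcal M_n(S)=\mathcal B(\Pi,nJ)\ge(c_0+1/\gamma)^{-1},\tag{5}$$
where the inequality follows from $J\le\Pi/\delta$ by letting $P$ project onto a top eigenvector of $\Pi$. Thus $\gamma\lesssim\mathcal M_n(S)$.

**Design events.** Since $\rho_k\le c_0k^{-1-q}$, we have $N_\Pi(\gamma)\lesssim\gamma^{-1/(1+q)}\le\eta^{11/2}n$. Hence $N_\Pi(\gamma)\le\eta^3m$ for small $\eta$. Also $N_J(1/n)\le N_\Pi(\gamma)$.

In each use of Lemma S.1 below, $\|Bv\|^2$ is a sum of squares of linear functionals of $X$, or of the difference of two copies of $X$. Minkowski's inequality therefore gives the fourth moment condition, with $\kappa=c_0$ or $(c_0+3)/2$.

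First apply the lemma on $\mathcal D_1$ with $B=\Phi$, $w=1$ and $t=\gamma$. Call the resulting event $\mathcal E_1$. On $\mathcal E_1$, every positive operator within $e\gamma$ of $\Pi$ passes the test in Step 2, so $\hat\Pi$ passes it. Scale $v$ so that the larger of $\langle v,(\Pi+\gamma I)v\rangle$ and $\langle v,(\hat\Pi+\gamma I)v\rangle$ equals $1/2$. Then $|\langle v,(\hat\Pi-\Pi)v\rangle|\le3e$. It follows that
$$\pm(\hat\Pi-\Pi)\le O(\eta)(\Pi+\gamma I).\tag{6}$$

Next apply it on $\mathcal D_2$ to the functional $B=\langle\Phi,\cdot\rangle_{\mathcal F}$, with $w=1\{\|Y\|\le1/\eta\}$ and $t=\mu:=\eta\delta$. Its second moment operator $\Gamma$ has trace $\operatorname{tr}\Pi$. Hence $N_\Gamma(\mu)\le\operatorname{tr}\Pi/\mu\le\eta^3m$. Also $\mathbb P(w=0)\lesssim\eta^2$. On the resulting event $\mathcal E_2$, the operator $\hat\Gamma=m^{-1}\sum_{\mathcal D_2} w_iB_i^*B_i$ satisfies
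$$\hat\Gamma+\mu I\ge(\Gamma+\mu I)/2.\tag{7}$$

Finally, for $i\in\mathcal D_4$ let $w_i$ indicate retention. An observation with $\|\Phi_i\|_2\le M/4$ and $\|\epsilon_i\|\le M/2$ is retained, so $\mathbb P(w_i=0\mid\tilde\beta)\lesssim\eta^6$. The pairwise formula for a sample variance gives
$$F^*(I\otimes S^{-1})F\ge\frac1{n'}\sum_{i<j}w_iw_j(\Phi_i-\Phi_j)^*S^{-1}(\Phi_i-\Phi_j).$$
Partition the pairs into $n'-1$ perfect matchings. Given $\tilde\beta$, each matching consists of $n'/2\ge m$ i.i.d. pairs. Apply the lemma to each matching with $B=S^{-1/2}(\Phi_i-\Phi_j)/\sqrt2$, weight $w_iw_j$ and $t=1/n$. Apply it again with $I$ in place of $S$ and $t=\gamma$. On the intersection $\mathcal E_3$ of these events,
$$F^*(I\otimes S^{-1})F\ge\{1-O(\eta)\}nJ-O(\eta)I,\qquad F^*F\ge\tfrac n2\Pi-\delta I.\tag{8}$$
The event $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ fails with probability at most $2n\exp(-2\eta^5n)=o(\gamma)$.

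**Residuals.** For a new observation put $g=\Phi\beta-\hat G\Phi$ and $\Delta=\mathbb E(gg^*\mid\mathcal D_2)$. Fix $u\in\mathcal Y$. Then $\langle u,\Phi\beta\rangle=\langle h_u,\Phi\rangle_{\mathcal F}$ with $h_u=u\beta^*$ and $\|h_u\|_2\le\|u\|$. The normal equations of Step 3 give
$$\hat G^*u-h_u=(\hat\Gamma+\mu I)^{-1}(\chi_u-\mu h_u),\qquad \chi_u=\frac1m\sum_{\mathcal D_2}w_i\langle u,\epsilon_i\rangle\Phi_i.$$
By (7), on $\mathcal E_2$,
$$\langle u,\Delta u\rangle^{1/2}\le2\|(\Gamma+\mu I)^{-1/2}\chi_u\|_{\mathcal F}+2\sqrt\mu\,\|u\|.$$
The vector $(\Gamma+\mu I)^{-1/2}\chi_u$ has total variance at most $\langle u,\Sigma u\rangle N_\Gamma(\mu)/m$. Moreover $\mathbb E\chi_u=-\mathbb E\{(1-w)\langle u,\epsilon\rangle\Phi\}$. By Cauchy–Schwarz and the independence of $X$ and $\epsilon$, the mean of that vector has squared norm at most $\mathbb P(w=0)\langle u,\Sigma u\rangle$. Therefore $\mathbb E(\Delta1_{\mathcal E_2})\le O(\eta)S$.

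The normal equations also give $\operatorname{tr}\hat G(\hat\Gamma+\mu I)\hat G^*\le m^{-1}\sum_{\mathcal D_2} w_i\|Y_i\|^2\le\eta^{-2}$. By (7), $\operatorname{tr}\Delta\lesssim\eta^{-2}$ on $\mathcal E_2$.

Let $z$ be a residual from Step 3, and put $\Sigma_z=\mathbb E(zz^*\mid\mathcal D_2)$. Then $\Sigma_z\le\Sigma+\Delta$, so
$$\mathbb E\{(\Sigma_z+\delta I)1_{\mathcal E_2}\}\le\{1+O(\eta)\}S,\qquad\operatorname{tr}\Sigma_z\lesssim\eta^{-2}\ \text{ on }\mathcal E_2.\tag{9}$$

Let $\epsilon^\circ$ have the law of $\epsilon$ given $\|\epsilon\|\le3M$. On $\mathcal E_2$, the event $\{\|\epsilon\|\le3M,\ \|g\|\le M\}$ has conditional probability $1-O(\eta)$ given $\mathcal D_2$. Given this event, $z=\epsilon+g$ with independent summands. Thus, on $\mathcal E_2$ and for $k=1,2$,
$$\inf_{t\in\mathbb R}\mathbb E|\langle u,\epsilon^\circ\rangle-t|^k\le\{1+O(\eta)\}\,\mathbb E\big(|\langle u,z\rangle|^k\mid\mathcal D_2\big).\tag{10}$$

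Define
$$\zeta=\sup_{\|u\|\le1}\Big|\mathbb E\big(|\langle u,z\rangle|\mid\mathcal D_2\big)-\frac1m\sum_{\mathcal D_3}|\langle u,z_i\rangle|\Big|.$$
Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give $\mathbb E(\zeta^2\mid\mathcal D_2)\lesssim M^2/m$. By Cauchy–Schwarz and $\hat S\ge\delta I$,
$$\mathbb E\big(|\langle u,z\rangle|\mid\mathcal D_2\big)\le(1+\zeta/\sqrt\delta)\,\|\hat S^{1/2}u\|.\tag{11}$$
Since $\|\hat S\|\le16M^2+1$ and $m\delta\ge\eta^{-10}$, (9) implies
$$\mathbb E\big\{(1+\zeta/\sqrt\delta)^2\|\hat S\|1_{\mathcal E_2}\big\}\lesssim\eta^{-2}+M^4/(m\delta)\lesssim\eta^{-2}.\tag{12}$$

**Retained errors.** Let $\mathcal G$ be the $\sigma$-field generated by $\tilde\beta$, $\mathcal D_1,\mathcal D_2,\mathcal D_3$ and $(X_i,w_i)_{i\in\mathcal D_4}$. Both $\hat W$ and $\mathcal E$ are $\mathcal G$-measurable. Put $d_i=\Phi_i(\beta-\tilde\beta)$, which has norm at most $M/2$ if $i$ is retained. The function $\omega(y)=\mathbb P(U_i\ge\|y\|)$ is $1/M$-Lipschitz.

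Given $\mathcal G$, the retained errors are independent. The $i$th has density $\pi_{d_i}$ with respect to the law of $\epsilon^\circ$, where
$$\pi_d(y)=\omega(y+d)/\mathbb E\,\omega(\epsilon^\circ+d).$$
For $\|d\|\le M/2$ the denominator is $1-O(\eta)$. Hence $\pi_d\le1+O(\eta)$ and $|\pi_d-\pi_0|\lesssim\|d\|/M$.

Let $b(d)$ be the mean under $\pi_d$. Write $\epsilon_i=b(0)+b_i+\xi_i$, where $b_i=b(d_i)-b(0)$. The $\xi_i$ are conditionally centered. On $\mathcal E_2$, (10) with $k=2$ gives
$$\operatorname{Cov}(\xi_i\mid\mathcal G)\le\{1+O(\eta)\}\Sigma_z.\tag{13}$$
For every real $t$,
$$\langle u,b(d)-b(0)\rangle=\mathbb E\big\{(\langle u,\epsilon^\circ\rangle-t)(\pi_d-\pi_0)(\epsilon^\circ)\big\}.$$
Combining (10) for $k=1$ with (11) therefore gives, on $\mathcal E_2$,
$$\|\hat S^{-1/2}b_i\|\lesssim(1+\zeta/\sqrt\delta)\|d_i\|/M.\tag{14}$$

Let $Q$ be the centering projection on the retained coordinates. It removes $b(0)$ and commutes with every operator of the form $I\otimes S'$. Hence
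$$\hat W\mathbf Y-L\beta=T_1+T_2,\qquad T_1=(\hat WF-L)\beta+\hat WQ(\xi_i)_i,\qquad T_2=\hat WQ(b_i)_i.$$

**The main term.** By (13), on $\mathcal E$,
$$\mathbb E(\|T_1\|^2\mid\mathcal G)\le\|L-\hat WF\|^2+\{1+O(\eta)\}\operatorname{tr}\hat W(I\otimes\Sigma_z)\hat W^*.$$
The objects $L,F,\mathcal E_1,\mathcal E_3$ are jointly independent of $(\mathcal D_2,\mathcal D_3)$. Average over $\mathcal D_3$ by Lemma S.2, in which $\theta\lesssim\eta$. Take for $W$ the minimizer of (1) with $\Omega=I\otimes S$. This $W$ does not depend on $\mathcal D_2$, so we may next average over $\mathcal D_2$ by (9). Theorem 2.1 then yields
$$\mathbb E\|T_1\|^21_{\mathcal E}\le\{1+O(\eta)\}\,\mathbb E\Big\{\mathcal B\big(\hat\Pi,F^*(I\otimes S^{-1})F\big)1_{\mathcal E_1\cap\mathcal E_3}\Big\}.$$
Every $P$ in the definition of $\mathcal B$ satisfies $P\le I$. So (8) gives
$$I+P^{1/2}F^*(I\otimes S^{-1})FP^{1/2}\ge\{1-O(\eta)\}(I+nP^{1/2}JP^{1/2}).$$
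Together with (6), $\operatorname{tr}P\le1$ and (5), this proves
$$\mathbb E\|T_1\|^21_{\mathcal E}\le\{1+O(\eta)\}\mathcal M_n(S).\tag{15}$$

**The screening bias.** Let $\hat\Omega=I\otimes\hat S$. By Theorem 2.1, $\hat Wy=Lh$, where
$$h=P^{1/2}H^*(HH^*+I)^{-1}\hat\Omega^{-1/2}y,\qquad H=\hat\Omega^{-1/2}FP^{1/2}.$$
Thus both $\|h\|$ and $\|\hat\Omega^{-1/2}Fh\|$ are at most $\|\hat\Omega^{-1/2}y\|$. On $\mathcal E$, (6) and (8) give $\hat\Pi\lesssim(F^*F+\delta I)/n$. Therefore
$$\|\hat Wy\|^2\lesssim n^{-1}\|\hat S\|\,\|\hat\Omega^{-1/2}y\|^2.$$
Apply this with $y=Q(b_i)_i$ and use (14). The sum $\sum_{\mathcal D_4}\|d_i\|^2$ is independent of $(\mathcal D_2,\mathcal D_3)$ and has mean $n'\,\mathbb E\,\mathfrak R_m(\tilde\beta)$. By (12),
$$\mathbb E\|T_2\|^21_{\mathcal E}\lesssim\eta^{-2}M^{-2}\,\mathbb E\,\mathfrak R_m(\tilde\beta)=\eta^4\,\mathbb E\,\mathfrak R_m(\tilde\beta).\tag{16}$$

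**The recursion.** Step 5 projects onto a closed convex set containing $L\beta$, so $\|L(\hat\beta_n-\beta)\|\le\|T_1+T_2\|$. Also $\|\hat\beta_n-\beta\|\le2$. By (6), on $\mathcal E$,
$$\mathfrak R_n(\hat\beta_n)\le\{1+O(\eta)\}\|T_1+T_2\|^2+O(\eta)\gamma.$$
The complement of $\mathcal E$ contributes $o(\gamma)$ to the expected risk.

Let $x_n^2$ be the supremum of $\mathbb E\,\mathfrak R_n/\mathcal M_n(\Sigma+\eta^{-11}n^{-q}I)$ over $\mathcal P(c_0,r)$ and $\mathcal H_1$. It is finite for each $n$ by (5). By (3), the benchmark at sample size $m$ is at most $\eta^{-2}$ times the benchmark at size $n$. Thus (15) and (16) give, for large $n$,
$$x_n\le1+c_1\eta+c_1\eta\,x_{\lceil\eta n\rceil},$$
where $c_1$ depends only on $c_0$ and $q$. If $c_1\eta<1$, induction shows that $(x_n)$ is bounded. It follows that
$$\limsup_{n\to\infty} x_n\le\frac{1+c_1\eta}{1-c_1\eta}.\tag{17}$$

Part (ii) follows from (17) and (3). For (i), take $c_0=j$ and choose $\eta_j$ so that $\limsup x_n^2\le1+1/j$. Choose increasing $n_j$ such that $x_n^2\le1+2/j$ and $\eta_j^{-11}n^{-q}\le\delta_n$ for all $n\ge n_j$. Use the $j$th estimator when $n_j\le n<n_{j+1}$. The classes increase with $c_0$, so (4) follows.

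**Part (iii).** We use median-of-means comparisons, as in Lugosi and Mendelson (2020). List the rational pairs $(R_j,q_j)\in(0,\infty)\times(0,1]$ so that $R_j\le j$. Hold out $\lceil n/\log n\rceil$ observations. On the rest, compute for each $j\le\log n$ the estimator $\beta_j$ of part (i), with radius $R_j$, exponent $q_j$ and sequence $\delta_k=k^{-q_j}\log k$. Condition on these estimators, and write $\mathfrak r_j$ for their excess risks.

For a held-out observation, $\|Y-\Phi\beta_j\|^2-\|Y-\Phi\beta_k\|^2$ has mean $\mathfrak r_j-\mathfrak r_k$. The term $\|\epsilon\|^2$ cancels, so its variance is $O\{(\mathfrak r_j+\mathfrak r_k)^2+\mathfrak r_j+\mathfrak r_k\}$. Let $T_{jk}$ be the median of its averages over $\lceil\log^2n\rceil$ equal blocks. By Chebyshev's and Hoeffding's inequalities, outside an event of probability $O(n^{-2})$,
$$|T_{jk}-(\mathfrak r_j-\mathfrak r_k)|\le(\mathfrak r_j+\mathfrak r_k)/\log n+O(n^{-1}\log^4n)\quad\text{for all }j,k.$$
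The index minimizing $\max_kT_{jk}$ then has excess risk at most $\{1+O(1/\log n)\}\min_j\mathfrak r_j+O(n^{-1}\log^4n)$. On the exceptional event the risk is $O(\log^2n)$.

For any rational $R'\ge R$, the pair $(R',q')$ is eventually among the candidates. Changing $R$ to $R'$ multiplies (2) by at most $(R'/R)^2$. Apply part (i) and (3), and let $R'\downarrow R$. ∎

### S.4 Proof of Theorem 3.2

Take $R=1$. For $t>0$ put $J_t=\mathbb E\,\Phi^*(S+tI)^{-1}\Phi$, and let $J(v)=\sup_{t>0}\langle v,J_tv\rangle\in[0,\infty]$. If $J$ is finite on a finite dimensional subspace $V$, write $J_V$ and $\Pi_V$ for the operators of the restricted forms. For positive definite $P$ on $V$, set $\mathcal R(P)=\operatorname{tr}\Pi_V(P^{-1}+nJ_V)^{-1}$.

**Reduction to finite dimension.** We claim that
$$\mathcal M_n(S)\le\sup_V\ \sup_{\operatorname{tr}P\le1}\mathcal R(P).\tag{18}$$
We use two elementary facts about operators $Z:\mathcal H\to V$. First, for positive definite $B$ on $V$,
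$$\operatorname{tr}\Pi_VB^{-1}=\max_Z\{2\operatorname{tr}\Pi^{1/2}Z-\operatorname{tr}Z^*BZ\}.$$
Second, $\operatorname{tr}Z^*P^{-1}Z\ge\|Z\|_1^2$ when $\operatorname{tr}P\le1$. Equality holds if $Z$ is onto and $P=(ZZ^*)^{1/2}/\|Z\|_1$.

For nuclear $Z$ let $\Psi_t(Z)=2\operatorname{tr}\Pi^{1/2}Z-\|Z\|_1^2-n\operatorname{tr}Z^*J_tZ$. The two facts and the identity in (5) give
$$\sup\Psi_t\ge\mathcal B(\Pi,nJ_t)=\mathcal M_n(S+tI)\ge\mathcal M_n(S).$$
Each $\Psi_t$ is weak* upper semicontinuous and has bounded superlevel sets. For $\iota>0$, the nonempty weak* compact sets $\{\Psi_t\ge\mathcal M_n(S)-\iota\}$ decrease as $t\downarrow0$. They therefore contain a common $Z$.

Multiply $Z$ on the right by a finite rank orthogonal projection, chosen so that the first term of $\Psi_t$ loses at most $\iota$. The subtracted terms do not increase. They are bounded uniformly in $t$, so $J$ is finite on the range $V$ of the new $Z$. The two facts now give a $P$ with $\mathcal R(P)\ge\mathcal M_n(S)-2\iota$; the case $Z=0$ is trivial. This proves (18).

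**A prior on the ball.** Suppose $\operatorname{tr}P_0\le1$ and $\|P_0\|\le\alpha$. Let $\phi$ be the centered normal density on $V$ with covariance $P_1=(1-\eta)P_0$. Take a smooth $h:V\to[0,1]$ that is supported in the unit ball, equals one when $\|v\|^2\le1-\eta/2$, and satisfies $\|\nabla h\|\le c_2/\eta$ for an absolute $c_2$.

Chebyshev's inequality gives $\int h^2\phi\ge1-8\alpha/\eta^2$. By Minkowski's inequality and $I\le\alpha P_1^{-1}$, the prior proportional to $h^2\phi$ has Fisher information
$$\mathcal I\le\frac{(1+2c_2\sqrt\alpha/\eta)^2}{1-8\alpha/\eta^2}\,P_1^{-1}\le(1+\eta)P_1^{-1},$$
provided $\alpha=\alpha(\eta)$ is small enough.

Let $\delta=0$ first. The Gaussian submodel $\beta\in V$ has Fisher information $nJ_V$. By orthogonal projection, any predictor may be replaced by an estimator $\check\beta\in V$. We use the van Trees argument (Gill and Levit 1995). If $\chi$ is the gradient in $\beta$ of the log joint density, integration by parts gives $\mathbb E(\check\beta-\beta)\chi^*=I$, while $\mathbb E\chi\chi^*=\mathcal I+nJ_V$. By Cauchy–Schwarz, the Bayes risk is at least
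$$\operatorname{tr}\Pi_V(\mathcal I+nJ_V)^{-1}\ge\frac{1-\eta}{1+\eta}\,\mathcal R(P_0).\tag{19}$$

Given $P$ from (18), the choice $P_0=\alpha P$ has $\mathcal R(P_0)\ge\alpha\mathcal R(P)$. With $\eta=1/2$, this proves the first bound.

For the second, obtain $P_0$ by capping the eigenvalues of $P$ at $\alpha$. Then $(P^{-1}+nJ_V)^{-1}-(P_0^{-1}+nJ_V)^{-1}$ is positive, has rank at most $1/\alpha$, and is dominated by its first term. Since $\Pi_V\le\|S\|J_V$, we get $\mathcal R(P_0)\ge\mathcal R(P)-\|S\|/(\alpha n)$. Replacing $\eta$ by $\eta/2$ gives the second bound.

**The case $\delta>0$.** It suffices to find trace class $D_k$, with $0\le D_k\le\delta I$, such that the information for $\Sigma+D_k$ converges to $J_V$ on $V$.

Let $\{v_l\}$ be an orthonormal basis of $V$, and put $B=\sum_l\mathbb E(S^{-1}\Phi v_l)(S^{-1}\Phi v_l)^*$. Viewing $v_l$ as an integral operator, we have $B=\sum_lN_lN_l^*$ with $N_l=S^{-1}v_lC^{1/2}$. Each $N_l$ contains two Hilbert–Schmidt factors, so it is nuclear. Hence $B^{1/2}$ has finite trace. Choose an injective trace class $D\ge B^{1/2}$ commuting with $B$, and obtain $D_k$ by capping the eigenvalues of $kD$ at $\delta$.

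For $v\in V$ put $x=S^{-1}\Phi v$, so that $\Phi v=\Sigma x+\delta x$. Monotonicity and Cauchy–Schwarz give
$$\langle x,Sx\rangle\le\|(\Sigma+D_k)^{-1/2}\Phi v\|^2\le\langle x,\Sigma x\rangle+\delta^2\|D_k^{-1/2}x\|^2.$$
Since $\operatorname{tr}D_1^{-1}B<\infty$, dominated convergence shows that the expectation of the right side tends to $\mathbb E\langle x,Sx\rangle=J(v)$. ∎

### S.5 Proof of Theorem 3.3

Decompose $W$ into blocks along the eigenvectors of $C^{1/2}K_xC^{1/2}$. Deleting the off-diagonal blocks increases neither term of (2), so
$$\mathcal M_n(S)=\inf_{\lambda>0}\Big\{R^2\lambda+\frac1n\sum_j\psi_S(\lambda/\tau_j)\Big\}.\tag{20}$$
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the nonzero eigenvalues of $K_y$. The function $\psi_S$ is nonincreasing and vanishes on $[\kappa_1,\infty)$. Taking $W$ to be a spectral projection of $K_y$ gives
$$\psi_{\Sigma+\delta I}(x)\le\operatorname{tr}\Sigma+\delta\,\#\{k:\kappa_k>x\}.\tag{21}$$
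For any bounded nonincreasing $\psi\ge0$ with bounded support, comparison with an integral gives
$$\sum_j\psi(\lambda/\tau_j)=(\tau/\lambda)^{1/(2a)}\Big\{\int_0^\infty\psi(x^{2a})\,dx+o(1)\Big\}\qquad(\lambda\downarrow0).\tag{22}$$
Since $\mathcal M_n(\Sigma)\to0$, near-minimizers in (20) tend to zero. Thus, under (T) alone,
$$n^p\mathcal M_n(\Sigma)\to\inf_{l>0}\big\{R^2l+\mathcal V(\Sigma)(\tau/l)^{1/(2a)}\big\}=\mathcal C(\Sigma).\tag{23}$$
As $p<1$, Theorem 3.2 gives the lower bound.

For the upper bound, take $\delta_n=(\log n)/n$ and $\lambda=ln^{-p}$, and fix $t>0$. By (21), for large $n$,
$$\sum_j\psi_{\Sigma+\delta_nI}(\lambda/\tau_j)\le\sum_j\min\{\psi_{\Sigma+tI}(\lambda/\tau_j),\operatorname{tr}\Sigma\}+\delta_n\#\{k:\rho_k>\lambda\}.$$
The last term is $O(\delta_n\lambda^{-1/2})=o(1)$. Apply (22), and then let $t\downarrow0$. Exchanging two infima shows that $\psi_{\Sigma+tI}\downarrow\psi_\Sigma$. Dominated convergence and optimization over $l$ give
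$$\limsup_{n\to\infty} n^p\mathcal M_n(\Sigma+\delta_nI)\le\mathcal C(\Sigma).$$
Now apply Theorem 3.1(iii) with $q'=1$.

In the commuting case a diagonal $W$ is optimal. Then $\psi_\Sigma(x)=\sum_k\sigma_k(1-\sqrt{x/\kappa_k})_+^2$, where $(\kappa_k,\sigma_k)$ are the joint eigenvalues. Integration gives the formula for $\mathcal V$. ∎

### S.6 Proof of Theorem 3.4

We construct an error whose leading coordinate is correlated with about $2n$ remote coordinates. The benchmark can use this correlation, but $n$ observations do not reveal it fully.

Let $N=2n+1$ and $\delta=c/n$. Let $u$ be a top unit eigenfunction of $K_y$. Let $y_1,\dots,y_N$ be further orthonormal eigenfunctions with eigenvalues at most $n^{-4}$, zero being allowed. Fix $\nu\in\{0,1\}$ and $\alpha\in(0,1]$. For $\vartheta\in\mathbb R^N$, let $\Sigma_\vartheta$ be the covariance of
$$\epsilon=\Big(\sqrt\nu\,g_0+\sum_{l=1}^N\vartheta_lg_l\Big)u+N^{-1/2}\sum_{l=1}^Ng_ly_l,$$
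where the $g_l$ are independent standard normal variables. Call $\vartheta$ typical if $\|\vartheta\|^2\le\alpha(1+n^{-1/4})$. In that case $\operatorname{tr}\Sigma_\vartheta\le4$.

**The benchmark.** Put $y=u-\sqrt N(1+N\delta)^{-1}\sum_l\vartheta_ly_l$. For typical $\vartheta$,
$$\langle y,(\Sigma_\vartheta+\delta I)y\rangle=\nu+\delta+\frac{N\delta}{1+N\delta}\|\vartheta\|^2\le\nu_1+o(1),\qquad\nu_1=\nu+\frac{2c\alpha}{1+2c}.$$
Take $\lambda\asymp n^{-p}$. In the $j$th block of (2) use
$$W_j=\big(1-\sqrt{\lambda/(\kappa_1\tau_j)}\big)_+uy^*+E_j,$$
where $E_j$ projects onto the eigenfunctions of $K_y$, other than $u$, with eigenvalue above $\lambda/\tau_j$.

For large $n$ we have $E_j\Sigma_\vartheta=0$, and $\sqrt{\tau_j}\,\|(I-W_j)K_y^{1/2}\|\le\sqrt\lambda+O(n^{-3/2})$ uniformly in $j$. The $E_j$ contribute at most $\delta\operatorname{tr}\Pi/(n\lambda)=o(\lambda)$ to the variance term. Applying (22) and optimizing $\lambda$ gives, uniformly over typical $\vartheta$,
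$$\mathcal M_n(\Sigma_\vartheta+\delta I)\le\{1+o(1)\}\,\mathcal C(uu^*)(\nu_1/n)^p.\tag{24}$$

**The attainable risk.** Draw $\vartheta$ from the centered normal law with covariance $\alpha I/N$, independently of $\beta$. Consider the argument of Section S.4 for $S=\nu_2uu^*$, with $\nu_2>0$. On each subspace $V$ used there, $\Phi\beta$ is almost surely a multiple of $u$. The $n\times N$ matrix $G=(g_{il})_{l\ge1}$ is therefore observed.

Integrate out $\vartheta$. Given $G$ and the design, the vector $(\langle u,Y_i\rangle)_i$ is normal, with mean $(\langle u,\Phi_i\beta\rangle)_i$ and covariance $\Xi=\nu I+\alpha GG^\top/N$. The $X_i$ are centered, i.i.d. and independent of $G$. Hence the Fisher information is $(\mathbb E\operatorname{tr}\Xi^{-1})\Pi_V$.

If $\mathbb E\operatorname{tr}\Xi^{-1}\le n/\nu_2$, this information is at most $nJ_V$, so (19) remains valid. By Section S.4 and (23), some prior on $\mathcal H_R$ then has Bayes risk at least
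$$\{1-o(1)\}\,\mathcal C(uu^*)(\nu_2/n)^p.$$
Projecting a predictor onto the regression functions of $\mathcal H_R$ does not increase its loss, and bounds that loss by $4R^2\rho_1$. Atypical $\vartheta$ have probability $o(1/n)$ by the chi-square tail bound, so they may be discarded. Since $\mathcal C(uu^*)>0$, comparison with (24) gives
$$\Lambda(c)\ge(\nu_2/\nu_1)^p.$$

First take $\nu=1$. We have $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$, and $\mathbb E\operatorname{tr}(GG^\top)^2=nN(N+n+1)$. Hence $\mathbb E\operatorname{tr}\Xi^{-1}\le n(1-\alpha+2\alpha^2)$, and we may take $\nu_2=1+\alpha-2\alpha^2$. For $\alpha<1/(2+4c)$ this exceeds $\nu_1$, so $\Lambda(c)>1$.

Next take $\nu=0$ and $\alpha=1$. The inverse Wishart mean gives $\mathbb E\operatorname{tr}\Xi^{-1}=nN/(N-n-1)=2n+1$. Every $\nu_2<1/2$ is therefore allowed for large $n$, while $\nu_1\le2c$. Hence $\Lambda(c)\ge(4c)^{-p}$. ∎

## References

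Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2, 499–526.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 1201–1216.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* 19, 2627–2651.

Dette, H. and Tang, J. (2024). Statistical inference for function-on-function linear regression. *Bernoulli* 30, 304–331.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. *Advances in Neural Information Processing Systems* 28.

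Jiang, S., Liu, X. and Sang, P. (2026). Estimation and inference for one-pass streaming function-on-function regression. arXiv:2610.37189.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46, 1603–1629.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* 140, 395–402.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 925–965.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*; arXiv:1605.00251.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 1471–1495.

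Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 1175–1194.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52, 2816–2850.

Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference* 13, 297–318.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* 113, 1601–1611; arXiv:1902.03674.

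Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* 38, 3412–3444.
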